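# Minimizing a Convex Function with a Band Hessian in $n^{o(1)}$ Gradient Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the global cost of minimizing a convex function of $n$ variables with a Lipschitz gradient and a band Hessian, when the gradient can be computed only as a whole vector. For every fixed bandwidth and every $\gamma>0$, a randomized method finds an $\epsilon$-minimizer with $n^\gamma$ gradient evaluations, times a power of the logarithm of $n$, $1/\epsilon$, the Lipschitz constant and the initial distance. The function need not be a sum of convex element functions, and no good starting point is required. The constants depend on the bandwidth and on $\gamma$ and are very large.

**Keywords.** Unconstrained optimization, band structure, sparsity, Hessian, oracle complexity.

**AMS subject classification.** 65K10, 90C25, 68Q25.

## 1. Introduction

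We consider the problem

$$\min_{x\in R^n} f(x), \tag{1.1}$$

where $f$ is convex, $\nabla f$ is $L$-Lipschitz, and some minimizer has norm at most $R$. We assume that $f$ has half bandwidth $\beta$: the $i$-th component of $\nabla f(x)$ depends only on the $x_k$ with $|k-i|\le\beta$. The numbers $L$, $R$ and $\beta$ are known. The only access to $f$ is a subroutine that returns the whole vector $\nabla f(x)$, and we count calls to it. Arithmetic is exact and is not counted.

Near a nondegenerate solution, a band structure is known to remove the dependence on $n$. Following Curtis, Powell and Reid [3], Powell and Toint [11] and Coleman and Moré [2] estimate the Hessian from $O(\beta)$ gradient differences. Li [6] uses two gradients per iteration and shows that a diagonal secant update improves the order of convergence on band problems. These results are local, and their regions of convergence shrink as the conditioning deteriorates.

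The standard global bounds make no use of the band. Cutting plane methods need about $n\log(1/\epsilon)$ gradients [8]. Accelerated methods need about $\sqrt\kappa\log(1/\epsilon)$, where $\kappa$ is the condition number. For methods confined to the span of previous gradients, the classical hard example is already tridiagonal [9].

Dong, Jiang, Lee, Padmanabhan and Ye [4] minimize a sum of small *convex* element functions with a nearly linear number of element gradients. Their queries are made one after another, so the bound remains nearly linear when each query costs a whole gradient. Also, the convex decompositions of Griewank and Toint [5] are local, and $\nabla f$ does not determine the individual elements. We know of no earlier bound for (1.1) that is both subpolynomial in $n$ and polylogarithmic in $LR^2/\epsilon$.

THEOREM 1.1. *For every $\beta\ge1$ and $\gamma>0$ there are a constant $B$ and a randomized method which, with probability at least $2/3$, finds $x$ with $f(x)\le\min f+\epsilon$ using at most*

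$$B\,n^{\gamma}\log^{B}(3+nLR^2/\epsilon)$$

*evaluations of $\nabla f$.*

COROLLARY 1.2. *If $f$ is also $(L/\kappa)$-strongly convex, with $\kappa$ known, then $B\min(n,\kappa)^\gamma\log^B(3+n\kappa LR^2/\epsilon)$ evaluations suffice.*

The basic idea is to divide the variables into blocks. In some blocks we find a direction along which near-minimizers can move throughout the block. Such a block is solved recursively with that direction as extra information, and at most $\beta$ independent directions can be collected. Where many blocks offer no new direction, one variable can be fixed at little cost, which leads to a narrower band. Together these two reductions improve any positive exponent of $n$.

Section 2 reformulates the problem and collects the tools. Section 3 gives the correction step and its analysis. Section 4 counts the gradient evaluations, and Section 5 contains concluding remarks.

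Throughout, $\|\cdot\|$ is the $l_2$ norm and $|\cdot|$ is the $l_1$ norm. The degree of a polynomial $\mathrm{poly}(\cdot)$ depends only on the bandwidth. Constants in $O(\cdot)$ and $\Omega(\cdot)$, and the coefficients of these polynomials, may also depend on the fixed exponents chosen in Section 4.

## 2. Chains, surveys and tables

A *chain* of width $d$ and length $N$ is a convex function

$$G(x)=\sum_{t=1}^N G_t(x_{t-1},x_t),\qquad x_t\in R^d .$$

The indices $t$ are *nodes*, the terms $G_t$ are *links*, and $x$ is a *trajectory*. The links need not be convex. The chain has *size* $K\ge2$ if $G$ is $2^{-K}$-strongly convex and if $N$, $\|\nabla G_t(0)\|$ and the Lipschitz constants of the $\nabla G_t$ are at most $2^K$. Dummy variables with separate quadratic terms let us assume that $N$ is a power of two and that all nodes have dimension $d$.

A *round* returns every $\nabla G_t$, each at its own chosen point, to within a tolerance $2^{-K^{O(1)}}$ set by the algorithm. Call an exponent $a$ *attainable* for width $d$ if some randomized algorithm minimizes every such chain to within $2^{-K}$, with probability at least $2/3$, in $N^aK^{O(1)}$ rounds.

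THEOREM 2.1. *For every width, every $a>0$ is attainable.*

*Proof of Theorem 1.1 and Corollary 1.2 from Theorem 2.1.* Scale so that $L=R=1$, assume $\epsilon<1$, and add $\epsilon\|x\|^2/2$ to $f$. Group the variables into nodes of $\beta$ consecutive components.

Let $f_t(y,y')$ be the value of $f$ with $y,y'$ at nodes $t-1,t$ and zeros elsewhere. By the band structure, $f$ is the chain with $G_1=f_1$ and $G_t(y,y')=f_t(y,y')-f_t(y,0)$ for $t>1$. Its size is $O(\log(2n/\epsilon))$. Two evaluations of $\nabla f$ give $\nabla G_t$ for all $t$ in one residue class modulo 3, so a round costs six evaluations. This proves the theorem.

For the corollary, compare gradient descent from $0$ on $f$ and on the restriction of $f$ to a window of nodes, with zeros outside. After $k$ steps the iterates agree at all nodes more than $k$ away from the cut ends. With $k$ equal to $\kappa$ times a logarithmic factor, both have converged to the required accuracy. It therefore suffices to minimize over two staggered families of disjoint windows of length $O(k)$. The windows of one family share their rounds, and failure probabilities are reduced as explained below. ∎

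We use the ellipsoid method with accuracy certificates, due to Nemirovski, Onn and Rothblum.

LEMMA 2.2 ([7]). *Let $Z\subset R^r$ be a cube or an $l_1$ or $l_2$ ball, and let $\phi:Z\to R^r$ be any map with $\|\phi\|\,\mathrm{diam}\,Z\le V$. From $O(r^2\log(2+rV/\epsilon))$ evaluations of $\phi$, at points $z_i\in Z$, one can compute convex weights $w_i$ such that*

$$\sum_i w_i\,\phi(z_i)^T(z_i-z)\le\epsilon\quad\text{for all } z\in Z .$$

Hence a chain can be minimized over an affine subspace of dimension $r$ in $r^2K^{O(1)}$ rounds. In particular, the exponent 2 is attainable.

Repeating an algorithm and minimizing over the affine hull of its outputs makes its failure probability exponentially small. We may also replace $K$ by a power of $K$. Thus the errors and failure probabilities of minimizations can be made smaller than $2^{-K^k}$ for any fixed $k$. The magnitudes and condition numbers below are at most $2^{\mathrm{poly}(K)}$, and the tolerances are at least $1/\mathrm{poly}(KN)$. We therefore call such errors *negligible* and omit them from the formulas.

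Function values are replaced by the following estimate. For a convex $\psi(\tau)=G(x+\tau w)$, put $v=\sum_{k\ge1}2^{-k-1}\psi'(2^{-k})$. Comparing each derivative with the two neighboring difference quotients gives

$$\psi(1/2)-\psi(0)\le v\le(\psi(1)-\psi(0))/2. \tag{2.1}$$

Only $\mathrm{poly}(K)$ terms are needed.

**Cheap trajectories.** A chain is *normalized* if $G\ge0$ and $\min G\le1/2$. For such a chain put

$$C=\{x:G(x)\le1\},\qquad S=C-C,\qquad S_t=\{\delta_t:\delta\in S\}.$$

Call $x$ *cheap* if $G(x)=O(1)$. Contraction toward the minimizer shows that dividing $G$ by $\tau\ge1$ enlarges $S$ by a factor of at most $2\tau$. So differences of cheap trajectories lie in $O(1)S$.

If $x$ and $x'$ agree at a node, exchanging their parts to the right of that node preserves $G(x)+G(x')$. Consequently, when trajectories of a normalized chain are *glued* at nodes where they agree, the result has value at most the sum of their values.

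We also use the reduced costs of dynamic programming. Let $V_t(y)$ be the infimum of $G_1+\dots+G_t$ subject to $x_t=y$. It is finite, and it is continuous because it differs from a convex function by a smooth one. Put $A_t=G_t+V_{t-1}(x_{t-1})-V_t(x_t)$, omitting the last term for $t=N$. Then

$$G=\sum_t A_t,\qquad A_t\ge0, \tag{2.2}$$

and $A_t$ depends only on nodes $t-1$ and $t$. The $A_t$ appear only in the analysis.

For an interval $J$ of nodes, the *data* $[x]_J\in R^{2d}$ are the values of $x$ at the two ends of $J$. Put

$$P_J=[S]_J,\qquad W_J(y)=\min\{G(x):[x]_J=y\}.$$

Distances between data are measured in the norm with unit ball $P_J$. The *excess* $\mathrm{exc}_J(x)$ is the amount by which $G(x)$ can be lowered by changing the interior nodes of $J$. It depends only on $x$ on $J$, and it is at most $G(x)-W_J([x]_J)$. For fixed data it is a normalized chain. Computations on intervals with no common link can share their rounds.

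**Surveys.** A *survey with constant $A$* gives, for each dyadic interval $J$, a known simplex $Z_J\subset\{G\le A\}$ with $2d+1$ vertices and centroid $p_J$, such that

$$P_J\subset A\,[Z_J-p_J]_J. \tag{2.3}$$

The next lemma adapts the barycentric spanner algorithm of Awerbuch and Kleinberg [1].

LEMMA 2.3. *Let $E$ be an affine subspace in which the end nodes of $J$ are free, with $\min_EG\le1/2$. Using $\mathrm{poly}(K)$ minimizations over $E$ of $G$ minus a linear function, and $\mathrm{poly}(K)$ further rounds, one can find $Z_J\subset\{G\le2\}$ with*

$$[C\cap E-C\cap E]_J\subset O(1)[Z_J-p_J]_J.$$

*Proof.* Take the minimizer over $E$ as the origin. Maintain $2d$ points with $G\le2$ whose data form a basis, starting with tiny perturbations of the origin. Let $\omega$ be plus or minus a coordinate functional of this basis.

Suppose $\max_{C\cap E}\omega\in[4\lambda,8\lambda)$ for a power of two $\lambda\ge16$. The minimizer $x$ of $G-\omega/\lambda$ over $E$ satisfies $\omega(x)\ge\lambda(G(x)+3)$. For the power of two $\tau$ with $\tau(G(x)+2)\in(1/2,1]$, we have $G(\tau x)\le2$ and $\omega(\tau x)\ge\lambda/2$. Then (2.1) certifies that $G(\tau x/2)\le2$, and $\omega(\tau x/2)\ge2$.

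Try all $\omega,\lambda,\tau$, and exchange into the basis any certified point with $\omega\ge2$. Each exchange at least doubles the determinant, so the process ends after $\mathrm{poly}(K)$ exchanges. All coordinates are then bounded by 64 on $C\cap E$. The origin and the $2d$ points are the vertices of $Z_J$. ∎

LEMMA 2.4. *Let $a$ be attainable, and let $m\ge\max(2,N^\sigma)$ be a power of two, with $\sigma>0$ fixed. A survey with constant $O(1)$ can be computed in $\mathrm{poly}(m)N^aK^{O(1)}$ rounds. If its simplices are already known for the intervals of length at least $\ell$, then $\mathrm{poly}(m)\ell^aK^{O(1)}$ rounds suffice.*

*Proof.* Apply Lemma 2.3 to the dyadic intervals of length at least $N/m$. For each $J$ of length $N/m$, recursively survey the chain $\mathrm{exc}_J$ with data $[p_J]_J$, and extend the vertices by $p_J$ outside $J$.

By (2.3), there is a $\lambda=\Omega(1)$ such that every $x\in C$ has a $q\in Z_J$ for which $(1-\lambda)q+\lambda x$ has data $[p_J]_J$. This point has excess $O(1)$. So on $J$ we have $S\subset O(1)(S'+Z_J-Z_J)$, where $S'$ is the set $S$ of the chain $\mathrm{exc}_J$.

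For $J'\subset J$, take the vertices of $Z_J$ and of the local simplex of $J'$, and select those whose data span a simplex of largest volume. The constant grows by a bounded factor at each of the $O(1)$ levels of recursion. The second statement follows by starting the recursion at length $\ell$. ∎

**Tables.** As in Nievergelt's parallel integration method [10], we tabulate the solutions on an interval and interpolate. Suppose $Z_J\subset C$, and put $Q_J=[\{G\le4\}]_J$. From (2.3) we know a net of $\mathrm{poly}(A/\chi)$ points that comes within $\chi$ of every point of $Q_J$.

A *table of mesh $\chi$* assigns to each net point $y$ a trajectory $q_y$ on $J$. If $y\in Q_J$, then $[q_y]_J$ must be within $\chi$ of $y$, and $q_y$ must have an extension with $G\le W_J(y)+\chi$. The other entries are arbitrary. In an *exact* table, $q_y$ is the minimizer on $J$ with data $y$.

LEMMA 2.5. *If $y+\varrho P_J\subset Q_J$ and $8\chi\le\varrho\le1$, then some convex combination of the entries has data $y$ and excess $O(\chi/\varrho)$.*

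*Proof.* Use the net points within $4\chi$ of $y$. The data of their entries come within $2\chi$ of every point at distance $3\chi$ from $y$, so their convex hull contains $y$. The function $W_J$ is convex and lies in $[0,4]$ on $Q_J$, so it is $O(1/\varrho)$-Lipschitz near $y$. The corresponding combination of the extensions therefore has $G\le W_J(y)+O(\chi/\varrho)$. ∎

The hypothesis on $y$ holds with $\varrho=\tau/A$ for the data of any convex combination of points of $\{G\le4\}$ in which $p_J$ has weight $\tau$.

## 3. The correction step

A *problem of level $j$*, $0\le j\le d$, with parameter $K$ consists of:

- a normalized chain of size $K$ and a survey with constant $K$;
- a dyadic interval $I$ of length $\ell$ and data $y\in[C]_I$;
- a known trajectory $x^\circ$ and a known *frame* $\Delta=(\Delta^1,\dots,\Delta^j)$ of trajectories.

We require, for $s\in R^j$,

$$x^\circ+\Delta s\in C\quad\text{if } |s|\le1, \tag{3.1}$$

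$$(\Delta s)_t\in S_t\ \text{ for some } t\in I\quad\Longrightarrow\quad|s|\le K. \tag{3.2}$$

The task is to compute a trajectory on $I$ whose data are within $1/K$ of $y$ and which has an extension with $G\le W_I(y)+1/K$. The extension need not be computed. Failure is allowed with probability $1/K$.

By (3.2) and a linear change of variables at each node, we may assume $(\Delta s)_t=(s,0)$ for $t\in I$. We write $x+s$ for $x+\Delta s$ and call $\Delta s$ a *shift*. Let $\pi$ be the projection onto the last $d-j$ coordinates of a node.

A *problem of level $d+1$* is a problem of level $d$ in which also

$$\sum_{t-1,\,t\in I}|\delta_t-\delta_{t-1}|\le K\quad\text{for all }\delta\in S. \tag{3.3}$$

We first make small shifts harmless at every cheap point.

LEMMA 3.1. *Let $\eta,\varepsilon\in(0,1/2)$ be $1/\mathrm{poly}(K)$. There is an average $\bar G$ of $\mathrm{poly}(K)$ shifts of $G$ with the following properties.*

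(a) *$G\le\bar G$, and $\bar G((1-\tau)x+\tau x^\circ)\le(1-\tau)G(x)+\tau$ for $\eta\le\tau\le1$.*

(b) *If $\bar G(x)=O(1)$, then $\bar G(x+s)=O(1)$ for $|s|\le\rho$.*

(c) *If $\bar G(x)=O(1)$, then $\bar G(x+s)-\bar G(x)-\nabla\bar G(x)^T\Delta s\le\varepsilon|s|$ for $|s|\le\nu$.*

*Here $\rho$ and $\nu$ are $1/\mathrm{poly}(K)$, and $\rho$ does not depend on $\varepsilon$.*

*Proof.* Take an even integer $Q$ and a large integer $K'=\mathrm{poly}(K)$, and put $\nu=\eta/(dQK')$. Average over shifts with independent coordinates $i\nu$, $|i|\le QK'$, having weights proportional to $\mathrm{sech}(i/Q)$. Convexity and (3.1) give (a).

Moving $i$ by at most $Q/2$ changes a weight by a factor less than 2. The second difference of the weights is $O(Q^{-2})$ times the weight. Terms near the ends of the range are negligible. These facts give (b) at $s=\pm\rho e_i$, where $\rho=Q\nu/2$. They also bound the left side of (c) by $O(Q^{-2})$ at $s=\pm\nu e_i$. Convexity extends both bounds to the $l_1$ balls, and a large $Q$ makes $Q^{-2}/\nu=dK'/(\eta Q)$ small enough. ∎

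Now replace $G$ by $\bar G/(2K)$, and each survey vertex by its midpoint with $x^\circ$. The set $S$ grows by a factor $O(K)$. After replacing $K$ by $\mathrm{poly}(K)$, we have $Z_J\subset C$, the conditions (2.3), (3.2) and, where assumed, (3.3) hold with constant $K$, and (b) holds with $\rho=1/K$. We take $\varepsilon=\eta/K$, with this new $K$.

Let $c,h\in C$, where $c$ is known on $I$ and $[h]_I$ is known. A *correction step* computes, on $I$, a trajectory $c'$ such that

$$G(c')\le(1-\alpha)G(c)+\alpha G(h)+O(\theta),\qquad [c'-(1-\alpha)c-\alpha h]_I\in O(\theta)P_I. \tag{3.4}$$

Here $\alpha=1/\mathrm{poly}(K)$ is known and $\theta=\alpha\eta$. The step may fail with probability $O(\theta)$.

Correction steps solve the problem. Let $x_y$ attain $W_I(y)$ for the original chain, and put $h=(1-\eta)x_y+\eta x^\circ$. Start at $c=x^\circ$ and take $\lceil\alpha^{-1}\log(1/\eta)\rceil$ steps. The iterates stay in $C$. By Lemma 3.1(a), the final errors in value and data are $O(K\eta)$ in terms of the original chain and parameter. The failure probability is $O(\eta\log(1/\eta))$. So some $\eta=1/\mathrm{poly}(K)$ suffices.

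For levels $j\le d$ the step is as follows. A *pin* is one coordinate of one node, and a group that contains a chosen pin is *pinned*.

ALGORITHM 3.1. *Given powers of two $m\le b\le\ell$, with $m\ge\ell^{\Omega(1)}$:*

1. *Divide $I$ into $m$ equal groups and into $b$ equal blocks. Compute an exact table of mesh $1/\mathrm{poly}(Km)$ for every block.*
2. *Classify the blocks as live or dead, and choose at most one pin in each group, by Lemma 3.3 or Lemma 3.4.*
3. *For each live block, compute a table of mesh $1/\mathrm{poly}(Kb)$ by solving a problem of level $j+1$ at each net point. Stop any call that exceeds its budget.*
4. *Minimize over the trajectories on $I$ with prescribed data and pin values, subject to the following restriction. In each block of an unpinned group, the interior values must lie in the span of the interior values of the table entries.*

Step 2 will guarantee three properties.

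**(P1)** After $G$ is divided by a constant, each live block $J$ carries a problem of level $j+1$, with parameter $\mathrm{poly}(Kb)$, for every $y\in Q_J$.

**(P2)** The unpinned groups contain $\mathrm{poly}(Km)$ dead blocks.

**(P3)** With probability $1-O(\theta)$, some trajectory $x$ satisfies (3.4) and has known data on $I$ and known pin values.

LEMMA 3.2. *Under (P1)–(P3), Algorithm 3.1 performs a correction step.*

*Proof.* Let $z'$ be the midpoint of two averages: that of $p_J$ over all blocks, and that of $p_J$ over the dead blocks of the unpinned groups. Use only the first if there are no such blocks. Then $x'=(1-\theta)x+\theta z'$ satisfies (3.4). Its data and pin values are known, and we prescribe them in step 4.

Lemma 2.5 applies to $x'$ with $\varrho=1/\mathrm{poly}(Kb)$ on every block. It applies with $\varrho=1/\mathrm{poly}(Km)$ on the dead blocks of the unpinned groups. For suitable meshes, interpolating in all blocks of the unpinned groups therefore raises $G(x')$ by $O(\theta)$.

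The result is feasible in step 4. Hence the minimizer, extended by $x'$ outside $I$, satisfies (3.4). A sufficiently large parameter $\mathrm{poly}(Kb)$ in step 3 keeps the total failure probability $O(\theta)$. ∎

LEMMA 3.3. *For $j<d$, properties (P1)–(P3) can be obtained from the exact tables with $\mathrm{poly}(Kb)$ further rounds.*

*Proof.* Take $\alpha$ to be a small constant times $K^{-2}$. Choose $\theta_1,\theta_2,1/M,\theta_3$ in this order. Each is a sufficiently high fixed power of its predecessor divided by $Km$, starting from $\theta$. All are $1/\mathrm{poly}(Km)$. The exact tables have mesh at most $\theta_3/K$.

*(i) Classification.* Let $q$ be an entry for a block $J$, or the restriction of $c$ to $J$. Extend it to $\hat q$ by the point of the affine hull of $Z_J$ with the same data. For a known $\lambda=\Omega(1/K)$, the point $p_J+\lambda(\hat q-p_J)$ agrees outside $J$ with a point of $Z_J$. If $q$ has an extension with $G\le4$, gluing shows that $G\le6$ at this point.

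Say that $q$ *passes* if the estimate (2.1), on the segment from $p_J$ to this point, is at most 3. Thus $c$ passes, and so does every $q_y$ with $y\in Q_J$. If $q$ passes, then $q^*=p_J+\lambda(\hat q-p_J)/2$ is cheap.

The survey gives known symmetric convex bodies $Y_t\subset S_t\subset KY_t$. Call $J$ *live* if some passing entry $q$ satisfies

$$\pi(q-c)_t\notin\theta_3\,\pi Y_t\quad\text{for all } t\in J.$$

In that case append $\Delta^{j+1}=(q^*-c^*)/2$ to the frame, and take $(q^*+c^*)/2$ as the new $x^\circ$. After $G$ is divided by a constant and the frame by $K$, condition (3.1) follows from Lemma 3.1(b).

If $\tau\Delta^{j+1}_t+(s,0)\in S_t$ with $t\in J$, applying $\pi$ gives $|\tau|\le\mathrm{poly}(K)/\theta_3$. Then (3.2) gives a similar bound for $s$. This proves (P1).

All other blocks are *dead*. We pin exactly those groups that contain at least $3M$ dead blocks, so (P2) holds.

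Let $J$ be dead and $G(x)\le3$. For some $e\in Z_J$, the data of $(1-\theta_3)x+\theta_3e$ on $J$ form a net point. Inserting its entry gives a trajectory $x'$ and a node $t\in J$ with

$$x'\in x+w+O(\theta_3)S,\qquad G(x')\le G(x)+\theta_3,\qquad \pi(x'-c)_t\in\theta_3\pi S_t, \tag{3.5}$$

where $w$ is supported in the interior of $J$.

*(ii) Truncation.* Let $\delta=x-x'$ with $x,x'\in C$, and suppose $\delta_t=(s,0)$ at a node $t\in I$. Then $|s|\le K$. Let $\delta^t$ equal $\delta$ up to $t$ and the shift $s$ after $t$. Gluing the cheap trajectories $x'+K^{-2}\delta$ and $x'+K^{-2}s$ shows that $\delta^t\in O(K^2)S$.

Now let $J$ be dead and let $\delta\in S$ be arbitrary. We claim that there is a $\delta^J\in O(K^2)S$ that equals $\delta$ up to the left end of $J$ and equals a shift from the right end of $J$ on.

For $x\in C$, apply (3.5), correct $x'-c$ by an element of $\theta_3S$ so that its $\pi$-part vanishes at $t$, and truncate at $t$. To the left of $J$ the result equals $x-c$, up to an element of $O(\theta_3)S$. Subtracting two such results proves the claim up to an error on the left that comes from $S/2$. Iterating on the error and summing the geometric series proves it exactly.

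*(iii) Simultaneous cuts.* In each pinned group, arrange the first $3M$ dead blocks in $M$ successive triples $(J_k^-,J_k,J_k^+)$. Number all triples from left to right. Below, $\theta_4$ denotes quantities of the form $\mathrm{poly}(KmM)\theta_3$.

Apply (3.5) successively to all middle blocks, starting from $h$. This gives $h'\in h+w+\theta_4S$ with $G(h')\le G(h)+\theta_4$, where $w$ is supported inside the middle blocks. It also gives nodes $t_k\in J_k$ and elements $\delta_k\in\theta_4S$ with $\pi(h+w-c-\delta_k)_{t_k}=0$. Put

$$\delta^*=\sum_k\big(\delta_k^{J_k^+}-\delta_k^{J_k^-}\big)\in\theta_4S,\qquad D=h+w-c-\delta^* .$$

The $k$-th term of $\delta^*$ is zero before its triple and is a shift after it. Hence $D_{t_k}=(\xi_k,0)$ for every $k$, and $\pi\delta^*$ vanishes at the right end of every triple.

Write $h'-c-D=\theta_4(e'-e)$ with $e,e'\in C$, and put $p=(c+\theta_4e')/(1+\theta_4)$. Then $p+D/(1+\theta_4)=(h'+\theta_4e)/(1+\theta_4)$. It follows that $D\in O(1)S$, that $|\xi_k|=O(K)$, and that

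$$G(p+\alpha D)\le(1-\alpha)G(c)+\alpha G(h)+O(\theta_4). \tag{3.6}$$

*(iv) Choice of the pins.* In each pinned group choose one of the first $M-1$ triples uniformly at random. Pin the last coordinate of the node at its right end.

For the analysis, choose among the vectors $\xi_k-\xi_1$ a basis of their span of largest volume. Call the indices of this basis, and the index 1, *special*. Every $\xi_k-\xi_1$ has coordinates in $[-1,1]$ in this basis.

Let $\mu_t$ be the mean of $A_t(p+s)$ over $|s|\le1/K$. Then $\sum\mu_t=O(1)$ by (2.2) and Lemma 3.1(b). Give each $k$ a label consisting of:

- the coordinates of $\xi_k-\xi_1$, rounded to multiples of $\theta_2$;
- the sum $\sum_{t\le t_k}\mu_t$, rounded in the same way;
- the position of $k$ relative to the special indices, each special index having a label of its own.

There are $O(\theta_2^{-j-1})$ labels. With probability $1-O(m\theta_2^{-j-1}/M)=1-O(\theta)$, every chosen triple $k$ is followed in its group by a triple $k'$ with the same label. Assume this.

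The *stretch* $[t_k,t_{k'}]$ of a pinned group $g$ contains the pin and no special cut, and its links have total mass $\sum\mu_t\le\theta_2$. Put $D^{(g)}=D^{t_{k'}}-D^{t_k}$. This is zero before the stretch, equals $D-\xi_k$ on it, and equals the shift $u_g=\xi_{k'}-\xi_k$ after it. The coordinates of $u_g$ in the basis are at most $\theta_2$ in absolute value.

*(v) Cost of removing the stretches.* Let

$$\tilde x=p+\alpha\Big(D-\sum_gD^{(g)}\Big),$$

and let $s$ be uniform on $|s|\le\theta_1$. We bound the expectation of $G(\tilde x+s)$ by (2.2).

On each of the at most $m+1$ intervals outside the stretches, $\tilde x$ is $p+\alpha D$ plus a shift of size $O(mK\theta_2)$. The sum of the $A_t$ over such an interval lies between $0$ and $O(1)$. So this shift changes its expectation by $O(mK\theta_2/\theta_1)$.

On a stretch, $\tilde x$ is $p$ plus a shift of size at most $1/(2K)$. Comparing densities, the expected sum of the $A_t$ there is at most $\theta_1^{-j}\theta_2$.

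Finally, $G(p+\alpha D+s)\le G(p+\alpha D)+O(K\theta_1)$ by convexity. So for some $|s|\le\theta_1$,

$$G(\tilde x+s)\le G(p+\alpha D)+\theta. \tag{3.7}$$

*(vi) Restoring the right end.* For each basis index $i$, take $D^{t_i}-D^{t_1}$ and subtract the $D^{(g)}$ whose stretches lie between $t_1$ and $t_i$. The result lies in $O(mK^2)S$ and vanishes up to $t_1$. Its $\pi$-part vanishes at every pinned node. It ends in a shift whose coordinates differ from those of $\xi_i-\xi_1$ by at most $m\theta_2$.

Hence a combination $r$ of these trajectories, with coefficients $O(m\theta_2)$, ends in the shift $\sum_gu_g$. Put

$$x^\flat=c+\alpha\Big(h+w-c-\sum_gD^{(g)}+r\Big).$$

Then $[x^\flat]_I=[(1-\alpha)c+\alpha h]_I$, and $\pi x^\flat=\pi c$ at every pinned node. Moreover,

$$\delta:=\tilde x+s-x^\flat=(p-c)+s-\alpha\delta^*-\alpha r\in O(K\theta_1)S.$$

*(vii) Removing the unknown error.* Partition $I$ into $k=O(m\log 2\ell)$ dyadic intervals whose ends include all pinned nodes. Let $z$ be the average of their points $p_J$, and put $\tau=\theta/k$ and $\delta'=(1-\tau)\delta/\tau$. By the choice of $\theta_1$ we have $\delta'\in S/(Kk)$.

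For each interval $J$ of the partition, (2.3) lets us replace $p_J$ in this average by a point of $Z_J$ so that the data on $J$ become $[z-\delta']_J$. Gluing these $k$ trajectories gives an $e$ with $G(e)\le k$ that equals $z-\delta'$ at all ends of the partition.

At those nodes, $x=(1-\tau)(\tilde x+s)+\tau e$ equals $(1-\tau)x^\flat+\tau z$. So its data and pin values are known. By (3.6) and (3.7) it satisfies (3.4), which proves (P3). ∎

At level $d$ there is no new direction to add. We show instead that a block either satisfies (3.3) or can be pinned directly, with few exceptions.

LEMMA 3.4. *For $j=d$, properties (P1)–(P3) can be obtained from one minimization, one estimate (2.1) and one survey with constant $O(1)$ on each block.*

*Proof.* Let $\theta_1=\theta/m$ and $z=(1-\theta)c+(\theta/b)\sum_Jp_J$, where the sum is over the blocks. Apply (2.1) between $z$ and the minimizer on $J$ with the same data. This gives a number between $\mathrm{exc}_J(z)/2$ and $\mathrm{exc}_J(z)$. Call $J$ *heavy* if the number exceeds $\theta_1/2$. The excesses sum to at most $G(z)\le1$, so there are $O(1/\theta_1)$ heavy blocks.

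Survey the chain $\mathrm{exc}_J/(3\theta_1)$ with data $[z]_J$. Call $J$ *flat* if two vertices of this survey differ by at least $c_0/K$ in some coordinate of an interior node. The small constant $c_0$ is fixed below. A block is *dead* if it is heavy or flat, and *live* otherwise. In each group that contains a flat block, pin one such coordinate. Then (P2) holds.

To prove (P3), replace $z$ in each chosen flat block by a point of the segment between its two vertices. Every resulting $z^*$ has $G(z^*)\le G(c)+O(\theta)$. So

$$x=\tfrac12\big(c+2\alpha(h-c)\big)+\tfrac12z^*$$

satisfies (3.4) and has known data. By (3.2), $|(h-c)_t|\le K$ on $I$. With $\alpha=c_0/(4K^2)$, we can therefore choose the points on the segments so as to cancel $\alpha(h-c)$ at every pin. The pin values are then those obtained with $h=c$ and the midpoints of the segments, which are known.

It remains to prove (3.3) on a live block $J$, with bound $\mathrm{poly}(Kb)$. Let $\delta=x-x'$ with $x,x'\in C$. Since $z$ contains $p_J$ with weight $\theta/b$, we can move that point within $Z_J$ and mix in $(x+x')/2$ with weight $1/\mathrm{poly}(Kb)$, without changing the data on $J$. Contract the result toward $z$ by a small multiple of $\theta_1$. This gives a trajectory $e$ and a multiple $\delta'=\delta/\mathrm{poly}(Kb)$ such that

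$$[e]_J=[z]_J,\qquad \mathrm{exc}_J(e)\le2\theta_1,\qquad e\pm\delta'\in C,\qquad |\delta'_t|\le\frac1{100dK}\ \text{ on } J.$$

Let $V$ be the variation of $\delta'$ on $J$, as in (3.3), and suppose $V\ge1$. Let $\mu_t$ be the mean of $A_t(e+s+\tau\delta')$ over $|s|\le1/K$ and $|\tau|\le1$. Then $\sum\mu_t=O(1)$.

The block contains $\Omega(V)$ disjoint stretches, each made of $d+1$ pieces on which $\delta'$ has variation between $1/(16dK)$ and $1/(8dK)$. Choose a stretch with $\sum\mu_t=O(1/V)$. On each of its pieces, some signed sum of the increments of $\delta'$ has norm $\Omega(1/K)$. These $d+1$ sums satisfy a linear relation whose largest coefficient has absolute value $1/2$.

We obtain a trajectory $w$, supported inside the stretch, with

$$w_t-w_{t-1}=\tau_t(\delta'_t-\delta'_{t-1}),\qquad|\tau_t|\le\tfrac12,\qquad \Omega(1/K)\le\max_t|w_t|\le\frac1{8K} .$$

Let $\zeta=s+\tau\delta'$, with $(s,\tau)$ uniform on $|s|,|\tau|\le\theta_2$, where $\theta_2$ is a small multiple of $\theta_1/K$. On link $t$ of the stretch, $w$ is $\tau_t\delta'$ plus a shift of size at most $1/(4K)$. Comparing densities, the expectation of $A_t(e+\zeta\pm w)$ is at most $\theta_2^{-d-1}\mu_t$. The other links do not involve $w$. Hence

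$$G(e\pm w/2)\le\tfrac12\mathbb E\,G(e+\zeta\pm w)+\tfrac12\mathbb E\,G(e-\zeta)\le G(e)+O(K\theta_2+\theta_2^{-d-1}/V).$$

Unless $V\le\mathrm{poly}(Km)$, both trajectories $e\pm w/2$ have excess at most $3\theta_1$. They differ by $\Omega(1/K)$ at some node. By (2.3), applied to a link at that node, $J$ would be flat for a suitable constant $c_0$. Thus $V\le\mathrm{poly}(Km)$, and (P1) follows. ∎

At the last level the chain is almost separable in its increments, and no recursion is needed.

LEMMA 3.5. *At level $d+1$, a correction step takes $\mathrm{poly}(K)$ rounds.*

*Proof.* Number the nodes so that $I=[0,\ell]$. Put

$$\Phi(v)=G(c+v)-G(c),\qquad\Psi(v)=\Phi(v)-\nabla G(c)^Tv,$$

and write $\Phi_r(v)=r\Phi(v/r)$ and $\Psi_r(v)=r\Psi(v/r)$. These are nonincreasing in $r$. By convexity and Lemma 3.1(c),

$$\Psi_{r+|s|/\nu}(v\pm s)\le\Psi_r(v)+\varepsilon|s|,\qquad 0\le\Psi_r(s)\le\varepsilon|s|\ \text{ if } r\ge|s|/\nu. \tag{3.8}$$

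Let $u^{[k]}$ be zero before node $k$ and equal to the shift $u$ from node $k$ on. Every trajectory $v$ is a sum $v^0+\dots+v^{\ell+1}$, where $v^0$ equals a shift $u_0$ from node 0 on, $v^k=u_k^{[k]}$ for $1\le k\le\ell$, and $v^{\ell+1}$ vanishes up to node $\ell$. With $R^k=\sum_{i\ge k}v^i$, exchanging parts at node $k$ gives

$$\Psi_r(R^k)+\Psi_r(u_k)=\Psi_r(v^k)+\Psi_r(R^{k+1}+u_k).$$

Let $T\ge\sum_k|u_k|$ and $r\ge T/\nu$. Use this identity and (3.8) successively for all $k$, once in each direction, increasing the subscript by $|u_k|/\nu$ each time. Restoring the linear term, we get

$$\Phi_{2r}(v)\le\sum_k\Phi_r(v^k)+\varepsilon T,\qquad \sum_k\Phi_{2r}(v^k)\le\Phi_r(v)+2\varepsilon T. \tag{3.9}$$

Take $v=h-c$. By (3.2) and (3.3) we may take $T=2K$ and $r=T/\nu$. The second inequality gives

$$\sum_k\Phi\big(v^k/(2r)\big)\le\frac{\Phi(h-c)+2\varepsilon T}{2r}. \tag{3.10}$$

The vectors $u_0$ and $u^*=\sum_{k=1}^\ell u_k/(4r)$ are known. We now compute substitutes for the unknown increments.

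Put $\phi_k(u)=\Phi(u^{[k]})$, and define $L_k(u)\in R^d$ by

$$L_k(u)^Ts=\nabla G(c)^Ts^{[k]}-\big(\nabla G(c+u^{[k]})-\nabla G(c)\big)_{k-1}^Ts.$$

For $|u|,|u'|\le\nu/4$, apply the gradient inequality at $c+u^{[k]}$ to the point $c+u'^{[k]}-(u'-u)$. The two points agree from node $k$ on. With (3.8) this gives

$$\phi_k(u)+L_k(u)^T(u'-u)\le\tfrac12\phi_k(2u')+\varepsilon|u'-u|. \tag{3.11}$$

All the $L_k$ can be evaluated together in $O(1)$ rounds, apart from one unknown constant vector contributed by the nodes $t\ge\ell$. Dropping this vector subtracts the same linear function from every $\phi_k$. That does not affect the conclusion below, because the sum of the increments will be fixed.

Given multipliers $\lambda\in R^d$ and $\kappa\ge0$, apply Lemma 2.2 on the ball $|u|\le\nu/4$ to the map $L_k(u)+\lambda+(\kappa+\varepsilon)\,\mathrm{sign}\,u$, for all $k$ simultaneously. Let $\bar u_k$ be the weighted averages of the evaluation points. Summing (3.11) with $u'=u_k/(4r)$ gives

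$$\sum_{k=1}^\ell\phi_k(\bar u_k)+\lambda^T\Big(\sum_k\bar u_k-u^*\Big)+\kappa\Big(\sum_k|\bar u_k|-\frac\nu4\Big)\le\frac12\sum_{k=1}^\ell\phi_k\Big(\frac{u_k}{2r}\Big)+\frac{\varepsilon\nu}2 .$$

Apply Lemma 2.2 once more, to the map that sends $(\lambda,\kappa)$ to the negatives of the two bracketed residuals. Use the cube $[-\Lambda,\Lambda]^d\times[0,2\Lambda]$, with $\Lambda=2^{\mathrm{poly}(K)}$ large. After averaging, the inequality holds for a single choice of the $\bar u_k$ and all multipliers in the cube. Up to negligible errors, therefore, $\sum\bar u_k=u^*$ and $\sum|\bar u_k|\le\nu/4$, and the inequality holds with zero multipliers.

Put

$$c'=c+\frac12\Big(\frac{v^0+v^{\ell+1}}{4r}+\sum_{k=1}^\ell\bar u_k^{[k]}\Big).$$

It is known on $I$, and its data are those of $c+\alpha(h-c)$, where $\alpha=1/(8r)$. The first inequality of (3.9), used with subscript 1 and variation bound $\nu$, together with (3.10), gives

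$$\Phi(c'-c)\le\alpha\big(\Phi(h-c)+O(\varepsilon T)\big).$$

Since $\varepsilon T=2\eta$, this is (3.4). ∎

## 4. The number of gradient evaluations

We prove Theorem 2.1 by induction on $d$. Width 0 is trivial. Assume the theorem for width $d-1$, and let $a_*\le2$ be the infimum of the attainable exponents for width $d$. Suppose, for a contradiction, that $a_*>0$.

LEMMA 4.1. *For each $j=d+1,d,\dots,0$ there is an $a_j<a_*$ such that problems of level $j$ can be solved in $\ell^{a_j}K^{O(1)}$ rounds.*

*Proof.* By Lemma 3.5 we can take $a_{d+1}=0$. Let $j\le d$, and fix the algorithm for level $j+1$. A problem needs $\mathrm{poly}(K)$ correction steps, so it suffices to bound the cost of Algorithm 3.1. Let $a=a_*+\gamma$, where $0<\gamma<1$. This exponent is attainable. We omit factors $K^{O(1)}$.

The exact tables and the block surveys are computed for all blocks simultaneously. By Lemma 2.4 they cost $m^{B_1}(\ell/b)^a$ rounds, where $B_1$ depends only on $d$.

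The remaining tests and the calls of step 3 are made one after another. They cost $b^{B_2}\ell^{a_{j+1}}$ rounds, where $B_2$ depends only on $d$ and on the algorithm for level $j+1$.

In step 4, minimize out all variables except those at the pinned nodes. What remains is a chain of width $d-1$, length $O(m)$ and size $\mathrm{poly}(K)$. By the induction hypothesis it can be minimized in $m^\gamma$ of its own rounds.

One link gradient of this reduced chain is obtained by minimizing between two consecutive pinned nodes, or between a pinned node and an end of $I$. Such a stretch consists of at most two unrestricted intervals of length at most $\ell/m$, and a tabulated part of dimension $\mathrm{poly}(Kb)$. Apply the ellipsoid method to the at most two nodes that separate these parts, and minimize the parts separately at each iteration. All links are treated simultaneously. After enlarging $B_1$, one reduced round costs $(\ell/m)^a+b^{B_1}$ rounds.

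The total is

$$m^{B_1}(\ell/b)^{a}+b^{B_2}\ell^{a_{j+1}}+m^\gamma(\ell/m)^{a}+m^\gamma b^{B_1}. \tag{4.1}$$

Take $b$ and $m$ within a factor two of $\ell^\sigma$ and $\ell^{\sigma'}$. Choose the exponents in the following order.

1. Choose $\sigma\in(0,1)$ with $a_{j+1}+B_2\sigma<a_*$ and $(B_1+1)\sigma<a_*$.
2. Choose $\sigma'\in(0,\sigma)$ with $B_1\sigma'<\sigma a_*$.
3. At $\gamma=0$, all four exponents of $\ell$ in (4.1) are now less than $a_*$. Choose $\gamma>0$ so small that this remains true.

Bounded values of $\ell$ are handled by the ellipsoid method. ∎

*Proof of Theorem 2.1.* It remains to supply the survey that a problem of level 0 requires. Let $H$ be the chain to be minimized, and let $R=2^{O(K)}$ bound the norm of its minimizer. Put

$$G^\lambda(x)=\frac{H(x)-\min H}{\lambda R^2}+\frac{\|x\|^2}{4R^2}.$$

This chain is normalized, with minimum at most $1/4$, and its link gradients are available. For a large $\lambda=2^{O(K)}$, the set $C$ lies between the balls of radii $R$ and $2R$, so a survey is explicit. For $\lambda=2^{-O(K)}$ small enough, any survey vertex minimizes $H$ to the required accuracy. We pass from the first value to the second by $O(K)$ halvings.

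Since $G^\lambda\le G^{\lambda/2}\le2G^\lambda$, a halving at most doubles the constant of the survey. We restore the constant as follows.

Divide the chain into $b$ blocks, with $b$ about $N^\sigma$. Using problems of level 0, after dividing the chain by a constant, compute a table of mesh $1/\mathrm{poly}(Kb)$ for every block. Let $E$ be the subspace in which the ends of the blocks are free and their interiors lie in the spans of the tables.

Let $z$ be the average of the points $p_J$ of the blocks, and let $\tau$ be a small constant. By Lemma 2.5, for every $x\in C$ there is a point of $E$ that agrees with $(1-\tau)x+\tau z$ at the ends of all blocks and whose value exceeds that of $x$ by at most $1/4$.

Hence Lemma 2.3, applied in $E$, gives simplices for all dyadic intervals of length at least $N/b$. Their constant does not depend on that of the previous survey. Lemma 2.4, with $m$ about $N^{\sigma'}$, completes the survey.

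Apart from factors $K^{O(1)}$, the cost is

$$b^{B_2}N^{a_0}+m^{B_1}(N/b)^{a_*+\gamma},$$

where $B_1$ and $B_2$ do not depend on $\sigma,\sigma',\gamma$. Choosing $\sigma$, then $\sigma'$, then $\gamma$ small makes both exponents less than $a_*$. A large parameter $\mathrm{poly}(Kb)$ in the level 0 problems keeps the total failure probability below $1/3$.

So an exponent less than $a_*$ is attainable, which is a contradiction. Therefore $a_*=0$. ∎

## 5. Concluding remarks

For convex functions with Lipschitz gradients and fixed bandwidth, the number of whole gradients needed from an arbitrary starting point grows more slowly than every power of $n$, up to polylogarithmic factors in the accuracy and the scale. Convexity is required only of the function itself.

The result is a complexity bound. The exponent is obtained through an infimum, the constant $B$ is not estimated, and we report no numerical experiments. We have not determined whether $n^\gamma$ can be replaced by a power of $\log n$, whether the random choice of pins can be avoided, or how fast the bandwidth may grow with $n$.
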